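# Exact Exponents for Subgroup Change Point Detection and Identification with Changing Nuisance Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider change point inference for a subgroup of coefficients in an $s$-sparse linear model whose other coefficients also change. Let $\rho$ be the number of coefficient changes per $\log p$ observations. For isotropic Gaussian designs in ultra high dimension, we prove that the smallest detectable jump lasting $h$ observations satisfies
$$\delta^2=\sigma^2\,\frac{\log p}{h}\Big(\frac{s\log p}{h}\Big)^{\rho+o(1)}.$$
For $\rho<1$, a polynomial time procedure attains the exponent $\rho/(1-\rho)$, and we prove a matching low-degree lower bound. For $\rho>1$, the low-degree bound extends to a jump of size $\sigma$ that lasts half of the sample. When $\log p=s^{o(1)}$, the minimax error for locating a jump of size $\sigma$ is $s^{\rho/(1+\rho)+o(1)}$, and the polynomial time procedure attains $s^{\rho+o(1)}$.

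## 1 Introduction

In a regression with many covariates, one often wants to know whether a particular set of effects has changed, and when. We observe
$$Y_t=X_t^\top\beta_t+\epsilon_t,\qquad t=1,\dots,n,$$
where each $\beta_t\in\mathbb R^p$ is $s$-sparse. For a subgroup $\mathcal G\subset\{1,\dots,p\}$, the null hypothesis is
$$\mathbf H_{0,\mathcal G}:\ \beta_{1j}=\dots=\beta_{nj}\quad\text{for all }j\in\mathcal G .$$

Liu, Zhang and Liu (2024) proposed a de-biased lasso test of this hypothesis. They also located a jump of size $\delta$ to within $O(\log(|\mathcal G|n)/\delta^2)$ observations, a rate that involves neither $s$ nor the coefficients outside $\mathcal G$. Their theory has one break, common to all coordinates. A subgroup is most worth singling out, however, when the other coefficients change at their own times. This paper determines what those nuisance changes cost.

Existing theory does not answer this question. Methods that fit a lasso on each segment (Rinaldo et al., 2021; Xu et al., 2024) need segments of length at least of order $s\log p$ when the jumps are bounded. Gao and Wang (2022) remove the baseline by sketching, which requires $p<n$. Covariance scanning (Cho, Kley and Li, 2025) allows short segments, but its noise level contains $\|\beta_t\|_2^2$. The corresponding minimax theory (Cho and Li, 2025) concerns one change. Coefficient-specific change points appear in Kolar, Song and Xing (2009). To our knowledge, no minimax theory describes the effect of frequent sparse nuisance changes on subgroup inference.

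Our contribution is the exact order of this effect. Suppose that coefficients change at a rate of at most $\rho$ per $\log p$ observations, and call $\rho$ the *load*. On an interval of length $h\ll s\log p$, the nuisance changes multiply the noise variance by $(s\log p/h)^{\alpha+o(1)}$, with $\alpha$ as follows.

| | Exponent $\alpha$ | Error in locating a jump of size $\sigma$ when $\log p=s^{o(1)}$ |
|---|---|---|
| Minimax, every $\rho>0$ | $\rho$ | $s^{\rho/(1+\rho)+o(1)}$ |
| Polynomial time, $\rho<1$ | $\rho/(1-\rho)$ | $s^{\rho+o(1)}$ |

The first row has matching unconditional upper and lower bounds. In the second row, the upper bound is unconditional and the lower bound is of low-degree type. Thus any positive load turns a logarithmic localization error into a power of the sparsity.

The mechanism is as follows. A coefficient that is active for $d$ observations cannot be identified among $p$ candidates unless it multiplies the variance by about $p^{2/d}$. An unidentified coefficient acts as noise, and so hides a larger one on a shorter interval. Over nested intervals these factors multiply. The main work is to prove that no other arrangement of changes is worse.

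Several ingredients have antecedents.

- Exponential noise inflation in static sparse regression is due to Verzelen (2012).
- The lower bounds use soft covering (Han and Verdú, 1993) and a power allocation related to superposition codes (Joseph and Barron, 2014).
- Conditioning in low-degree calculations follows Bandeira et al. (2022), who treated the static threshold $2s\log p$. Coordinate degree is studied by Kunisky (2024).
- Gradient steps followed by dynamic programming were used by Xu, Fan and Negahban (2020). Comparison with a run restricted to the true support goes back to Tropp and Gilbert (2007).

Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $\ell=\log p$ and $N=\lceil\log n\rceil$. For a vector $v$, $\|v\|$ is its Euclidean norm and $v_T$ is its restriction to $T$. A *change* is a pair $(t,j)$ with $\beta_{t+1,j}\ne\beta_{tj}$, and it is located at $t$.

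## 2 Methodology

We estimate $\beta_{t_0}$ by zooming in on $t_0$. The procedure uses the parameters $\sigma,s,\rho,k,A,h$ of Section 3.1. It also has three tuning constants: $\varepsilon\in(0,1/2)$, $\nu>0$ and an integer $\Lambda\ge3$. Rescale so that $\sigma=1$.

### 2.1 Blocks and penalty

Put $L=\lambda=N^{10}$. Cut the time axis into blocks of length $\bar L=L+\lceil\varepsilon L\rceil+N^9$, with a boundary at $t_0$. Each block contains $L$ fitting times, $\lceil\varepsilon L\rceil$ test times, and $N^3$ validation folds of size $N^6$.

A *path* $b$ assigns a vector $b_B\in\Gamma^p$ to each block $B$ in use, where $\Gamma=n^{-2}\mathbb Z\cap[-n^A,n^A]$. We write $b_t=b_B$ for $t\in B$. On the fitting times of $B$, let $\mathbf X_B$ be the design and $r_B(b)$ the residual vector.

Fix a reference vector $c$ and a set $\mathcal D_0$ of coordinates. Let $\operatorname{supp}(b)$ be the set of coordinates in which $b$ is not identically equal to $c$. Let $J(b)$ be the total number of constant runs of these coordinates. Define
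$$\operatorname{pen}(b)=(1+\varepsilon)\ell\,|\operatorname{supp}(b)\setminus\mathcal D_0|+\lambda J(b).$$
For a level $\omega\ge1$, let $\hat u_B(b)$ be $\omega^2$ plus the mean squared residual of $b_B$ on a previously unused validation fold of $B$. The proofs show that the folds suffice with high probability. If they run out, the procedure returns zero.

### 2.2 Zooming

Let $m_0$ be the smallest number of the form $\bar L\Lambda^q$, $q\in\mathbb N$, that is at least $\Lambda^2s\ell$. Put $m_i=m_0\Lambda^{-i}$, $\omega_i^2=\Lambda^{\nu i}$, and
$$O_i^-=(t_0-2m_i,\,t_0-m_i],\qquad O_i^+=(t_0+m_i,\,t_0+2m_i],\qquad O_i=O_i^-\cup O_i^+ .$$

Stage $i$ receives blocks $B^\pm\subset O_i^\pm$ and vectors $c^\pm$. At stage 0, the blocks are arbitrary and $c^\pm=0$. The stage fits a path $b$ at level $\omega=\omega_i$ by one of the two rules below. In each of $O_{i+1}^\pm$, it then selects the block with the smallest $\hat u_B(b)$, and passes on that block together with $b_B$. The last stage is the first one with $m_{i+1}\le h/4$.

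**Fit-I.** Let $c$ be whichever of $c^\pm$ had the smaller $\hat u$, and let $\mathcal D_0=\emptyset$. On the blocks at distance between $m_{i+1}$ and $m_i$ from $t_0$, minimize $\hat F(b)+\operatorname{pen}(b)$, where
$$\hat F(b)=\frac{L-2}{2}\sum_B\log\big(\omega^2+\|r_B(b)\|^2/L\big).$$

**Fit-II.** Let $c=c^-$. Let $\mathcal D_0$ index the $\lfloor k+4\rho m_i/\ell\rfloor$ largest entries of $|c^+-c^-|$, omitting zero entries. Use the blocks strictly between $B^-$ and $B^+$ that lie beyond distance $2m_{i+2}$ from $t_0$. Start from $b\equiv c$.

- **Step 1.** Compute $\hat u_B=\hat u_B(b)$. Define $\langle f,f'\rangle_*=\sum_BLf_B^\top f'_B/\hat u_B$, with norm $\|\cdot\|_*$.
- **Step 2.** Project $r_B(b)$ onto the ball of radius $(L\hat u_B)^{1/2}$. Call the result $\tilde r_B$, and put $\zeta_B=\mathbf X_B^\top\tilde r_B/L$.
- **Step 3.** Maximize over paths $x$ the quantity
$$\operatorname{Gain}(x)=\langle\zeta,x-b\rangle_*-\tfrac12\|x-b\|_*^2-\operatorname{pen}(x)+\operatorname{pen}(b).$$
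- **Step 4.** If the maximum is at most $m_{i+2}$, return $b$. Otherwise replace $b$ by the maximizer and go to Step 1.

Step 3 separates over coordinates. Each coordinate is a univariate segmentation problem, which dynamic programming solves in $O(n^2)$ operations.

### 2.3 Detection and identification

Let $b$ be the path from the last stage $i$. Summing over the test times in $O_{i+1}$, define
$$\tilde\beta_j(t_0)\in\arg\min_\theta\sum_t\Big|Y_t-\sum_{j'\ne j}X_{tj'}b_{tj'}-\theta X_{tj}\Big| .$$
For a jump size $\delta$, the alarm set is
$$\mathcal A=\big\{(\tau,j):\ \tau_0n\le\tau\le(1-\tau_0)n,\ \ |\tilde\beta_j(\tau+h/2)-\tilde\beta_j(\tau-h/2)|>\delta/2\big\}.$$
We reject $\mathbf H_{0,\mathcal G}$ if some alarm has $j\in\mathcal G$, and report its time as a change point.

## 3 Theoretical properties

### 3.1 Basic assumptions

The constants $\rho>0$, $\gamma\in(0,1)$, $\tau_0\in(0,1/2)$ and the positive integer $A$ are fixed. Limits are taken as $n\to\infty$.

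**Assumption (A.1).** The $X_t\sim N(0,I_p)$ and $\epsilon_t\sim N(0,\sigma^2)$ are mutually independent.

**Assumption (A.2).** For all $t$, $\|\beta_t\|_0\le s$ and $\|\beta_t\|_\infty\le\sigma n^A$. Every interval of length $d$ contains at most $k+\rho d/\ell$ changes, where $k\ge3$.

**Assumption (A.3).** We have $\ell\ge(\log n)^{15}$ and $s\ell=o(n)$. The resolution $h$ is even, with $k\ell=o(h)$ and $M:=s\ell/h\to\infty$.

**Assumption (A.4).** $p^\gamma\le|\mathcal G|\le p/2$.

Assumption (A.2) allows, for example, a $k$-sparse change every $k\log p/\rho$ observations. Assumption (A.3) allows $p$ to be exponential in a power of $n$; the power 15 is not optimized. Assumption (A.4) is used only for lower bounds.

A change $(\tau,j)$ is *$\delta$-visible* if $\tau_0n\le\tau\le(1-\tau_0)n$, its size is at least $\delta$, and coordinate $j$ is constant on $(\tau-h,\tau]$ and on $(\tau,\tau+h]$. The alternative $\mathbf H_{1,\mathcal G}(\delta)$ says that some coordinate in $\mathcal G$ has a $\delta$-visible change.

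An alarm set is *$\delta$-correct* if it contains every $\delta$-visible change, and every alarm $(\tau,j)$ is within distance $h$ of a change of coordinate $j$. Such a set decides between $\mathbf H_{0,\mathcal G}$ and $\mathbf H_{1,\mathcal G}(\delta)$ correctly for all subgroups at once. Finally, put
$$\delta_\alpha^2=\sigma^2\,\frac{\ell}{h}\,M^\alpha .$$

### 3.2 Main results

#### 3.2.1 The minimax exponent

**Theorem 3.1.** *Suppose (A.1)–(A.4) hold.*

*(i) If $\alpha>\rho$, then for suitable tuning constants Fit-I gives a $\delta_\alpha$-correct alarm set with probability tending to one, uniformly over (A.2).*

*(ii) If $0<\alpha<\rho$ and $A\ge\rho$, then every sequence of tests $\psi$ satisfies*
$$\liminf\Big\{\sup_{\mathbf H_{0,\mathcal G}}\mathbb E\psi+\sup_{\mathbf H_{1,\mathcal G}(\delta_\alpha)}\mathbb E(1-\psi)\Big\}\ge1,$$
*where both suprema are over coefficients satisfying (A.2).*

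The lower bound does not rely on very large nuisance coefficients. Those used in the proof are $O(\delta_\rho)$.

#### 3.2.2 Polynomial time

**Theorem 3.2.** *Suppose (A.1)–(A.3) hold, $\rho<1$ and $\alpha>\rho/(1-\rho)$. For suitable tuning constants, Fit-II gives a $\delta_\alpha$-correct alarm set with probability tending to one, uniformly over (A.2). It uses $O(pn^4)$ arithmetic operations.*

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on the responses and on at most $D$ columns of the design. This includes all polynomials of degree $D$. Two laws $P,Q$ are *$D$-indistinguishable* if, uniformly over such statistics $f$,
$$|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\,(\operatorname{sd}_Pf+\operatorname{sd}_Qf).$$

**Theorem 3.3.** *Suppose (A.1)–(A.4) hold and $D=o(h/\ell)$. Consider either of the following alternatives.*

*(i) $\mathbf H_{1,\mathcal G}(\delta_\alpha)$, where $\alpha>0$, $\alpha/(1+\alpha)<\rho$ and $A\ge1+\alpha$.*

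*(ii) With $\rho>1$: the subgroup has exactly one change, of size $\sigma$, at $\lfloor n/2\rfloor$.*

*There are mixtures $P_0$ over $\mathbf H_{0,\mathcal G}$ and $P_1$ over the alternative that are both $D$-indistinguishable from the same law $Q$. Under $Q$, the responses are independent Gaussian variables, independent of the design.*

**Remark.** A consistent subgroup test would distinguish $P_0$ or $P_1$ from $Q$ with advantage $1/2-o(1)$. When $h\ge\ell^3$, say, the low-degree heuristic predicts that no polynomial time test can do so. Under that prediction, the exponent in Theorem 3.2 is optimal and $\rho=1$ is a computational threshold. The prediction is an unproved hypothesis, and none of our theorems uses it.

#### 3.2.3 Change point identification

**Corollary 3.4.** *Suppose (A.1), (A.2) and (A.4) hold, with $A\ge\rho$, $\ell\ge(\log n)^{15}$, $s\ell=o(n)$ and $k\ell=s^{o(1)}$. Suppose the subgroup changes at exactly one time $\tau\in[\tau_0n,(1-\tau_0)n]$, and its largest jump has size $\sigma$. Let $0<x<1$.*

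*(i) If $x>\rho/(1+\rho)$, Fit-I locates $\tau$ to within $s^x$ with probability tending to one.*

*(ii) If $x<\rho/(1+\rho)$, every estimator has error at least $s^x$ with worst-case probability at least $1/2-o(1)$.*

*(iii) If $x>\rho$, Fit-II locates $\tau$ to within $s^x$ with probability tending to one.*

## 4 Conclusions

Changes outside a subgroup inflate the noise for inference inside it by a power of the sparsity. The minimax exponent equals the load $\rho$, and global minimization of a penalized likelihood attains it. A gradient method for the same criterion attains $\rho/(1-\rho)$, which is also the low-degree limit.

The results assume an isotropic Gaussian design, known model parameters, and $\log p$ much larger than $\log n$. We do not know the exact exponents for correlated designs or for $p$ polynomial in $n$.

# Appendix

## A Some notations

Set $\sigma=1$, $\eta=N^{-2}$, $\rho'=(1+3\varepsilon)\rho$ and $\ell'=(1+3\varepsilon)\ell$. For large $n$, we have $(1+\varepsilon)\ell\bar L/L\le\ell'$ and $\bar L\le2L$.

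The constants $C,c_1$ may depend on all fixed parameters. The constants $C_0,c_0$ do not depend on $\Lambda$. All of them may vary from line to line. "With high probability" (w.h.p.) means that the failure probability decays faster than every power of $n$, uniformly over (A.2). Union bounds over centers, stages and rounds therefore preserve it.

At stage $i$, write $m=m_i$, $m'=m/\Lambda$, $m''=m/\Lambda^2$ and $\omega=\omega_i$. Since $m>h/4$, we have $k\ell=o(m)$. For a path $b$, put
$$\Delta_t=\beta_t-b_t,\qquad u_t(b)=\omega^2+1+\|\Delta_t\|^2 .$$
A block is *homogeneous* if $\beta_t$ is constant on it, and we then write $\Delta_B$ and $u_B$. The other blocks within distance $2m$ of $t_0$ have total length $O(m\bar L/\ell)=O(mN^{-4})$.

Let $S$ be the set of coordinates that are nonzero at some time, so that $|S|\le n$. Rounding $\beta_t$ to $\Gamma^p$ moves it by at most $n^{-3/2}$, and this effect is included in the $o(m)$ terms. W.h.p. all $|X_{tj}|$ and $|\epsilon_t|$ are at most $n$. On this event, each logarithm in $\hat F$ and each $\log u_t$ lies in $[0,CN]$ for the paths considered below.

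The input of stage 0 is called *valid*. For $i\ge1$, the input is *valid* under the following condition.

- Fit-I: $\|c-\beta_t\|\le\omega_i$ for some $t\in O_i$.
- Fit-II: $\|c^\pm-\beta_{t^\pm}\|\le\omega_i$ for some $t^\pm\in B^\pm$.

## B Useful lemmas

**Lemma B.1.** *W.h.p. every computed value satisfies $\hat u_B(b)\ge(1-\eta)\min_{t\in B}u_t(b)$. On homogeneous blocks, also $\hat u_B(b)\le(1+\eta)u_B(b)$.*

Let $(b,f)$ be a pair of block-constant sequences. Call a homogeneous block *typical* if, with $v_B=1+\|\Delta_B\|^2$,
$$\big|\|r_B(b)\|^2/L-v_B\big|\le\eta v_B,\qquad\big|r_B(b)^\top\mathbf X_Bf_B/L-\Delta_B^\top f_B\big|\le\eta\sqrt{v_B}\,\|f_B\| .$$

**Lemma B.2.** *Fix at most $e^H$ pairs, where $H\ge N^6$. With probability at least $1-2e^{-H}$, the following hold for every pair.*

*(a) The atypical homogeneous blocks have total length at most $CN^4H$.*

*(b) For every set $\mathcal B$ of blocks, $\sum_{B\in\mathcal B}\|\mathbf X_Bf_B\|^2/\|f_B\|^2\le C(L|\mathcal B|+H)$, with $0/0=0$.*

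For the path $b$ fitted at a stage, let $W(O)$ be the sum of $1/u_t(b)$ over the times $t\in O$ that lie in homogeneous blocks.

**Lemma B.3.** *W.h.p. every stage of Fit-I with valid input satisfies*
$$W(O_{i+1})\ge c_0\,m'\omega^{-2}\Lambda^{-\rho'} .$$

**Lemma B.4.** *Let $0<a<1-\rho'$ and let $\Lambda$ be sufficiently large. W.h.p. every stage of Fit-II stops after $O(N)$ rounds, and every stage with valid input satisfies, for both signs,*
$$W(O^\pm_{i+1})\ge c_0\,m'\omega^{-2}\Lambda^{-(1/a-1)} .$$

The lower bounds use the following construction. Take at most $n$ indices $i$, with disjoint sets $\mathcal C_i$ of coordinates, time intervals $I_i$, and powers $\pi_i>0$. Draw $j_i$ uniformly from $\mathcal C_i$, independently, and set
$$\beta_t=\sum_{i:\,t\in I_i}\sqrt{\pi_i}\,e_{j_i},\qquad w_t=1+\sum_{i:\,t\in I_i}\pi_i .$$
Let $P$ be the resulting law of the data. Under $Q$, the design has the same law, and the $Y_t\sim N(0,w_t)$ are independent of it and of each other. For a set $T$ of indices, put
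$$\kappa_{tT}=\frac1{w_t}\sum_{i\in T:\,t\in I_i}\pi_i,\qquad K_T=-\frac12\sum_t\log(1-\kappa_{tT}).$$

**Lemma B.5.** *Suppose that, for a fixed $\varepsilon\in(0,1)$,*
$$K_T\le\sum_{i\in T}\big(\log|\mathcal C_i|-2\varepsilon\ell\big)\qquad\text{whenever }1\le|T|\le D.\tag{B.1}$$
*Then $P$ and $Q$ are $D$-indistinguishable. If (B.1) holds for all nonempty $T$, their total variation distance tends to zero.*

## C Proof of main results

### C.1 Proof of Theorem 3.1(i) and Theorem 3.2

Put $\alpha_0=\rho'$ for Fit-I and $\alpha_0=1/a-1$ for Fit-II. Choose $\varepsilon$, $a$ and $\nu$ so that $\alpha_0<\nu<\alpha$.

**Step 1: all inputs are valid.** Suppose stage $i$ has valid input. By Lemma B.3 or B.4, some homogeneous block has $u_B\le C_0\Lambda^{\alpha_0}\omega_i^2$. For Fit-I there is such a block in $O_{i+1}$, and for Fit-II there is one on each side. By Lemma B.1, the selected block contains a time $t$ with $\|\beta_t-b_B\|^2\le2C_0\Lambda^{\alpha_0}\omega_i^2$. For large $\Lambda$, this is at most $\omega_{i+1}^2$. Hence w.h.p. all inputs are valid.

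**Step 2: the final estimate.** At the last stage,
$$\omega^2=(m_0/m)^\nu\le CM^\nu,\qquad m'\ge h/(4\Lambda),\qquad O_{i+1}\subset(t_0-h/2,\,t_0+h/2].$$
Since $u_t\ge\omega^2$, the lower bound on $W$ implies that at least $c_1h$ test times in $O_{i+1}$ have $u_t\le C\omega^2$.

Condition on the fitted path, and suppose coordinate $j$ is constant on $(t_0-h/2,t_0+h/2]$. The partial residual in Section 2.3 is $\beta_{t_0j}X_{tj}+\xi_t$, where $\xi_t\sim N(0,\sigma_t^2)$ is independent of $X_{tj}$ and $\sigma_t^2\le u_t$. Consider
$$Z(x)=\sum_tX_{tj}\operatorname{sign}(\xi_t+xX_{tj}).$$
It has at most $h$ terms. They are independent and uniformly sub-Gaussian, with means $\sqrt{2/\pi}\,x(\sigma_t^2+x^2)^{-1/2}$.

Take $x=C'\omega\sqrt{\ell/h}$, which is at most $\omega$ for large $n$. Then $\mathbb EZ(x)\ge c_1C'\sqrt{h\ell}$. For $C'$ large, $Z(x)>0>Z(-x)$ with probability at least $1-p^{-3}$. By convexity of the objective, on this event
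$$|\tilde\beta_j(t_0)-\beta_{t_0j}|\le x=o(\delta_\alpha).$$

Take a union bound over $j$ and $t_0$. Every $\delta_\alpha$-visible change then raises an alarm. No alarm $(\tau,j)$ occurs if coordinate $j$ is constant on $(\tau-h,\tau+h]$.

For the running time of Fit-II, there are at most $n$ centers and $N^3$ rounds per center, each costing $O(pn^2)$. ∎

### C.2 Proof of Theorem 3.1(ii)

Let $t_0=\lfloor n/2\rfloor$ and $g=\lceil\ell/\rho\rceil$. For $1\le i<s$, let
$$I_i=(t_0-h-ig,\ t_0+h+ig].$$
Take the $\mathcal C_i$ outside $\mathcal G$, each of size $\lfloor p/(2n)\rfloor$, so that $\log|\mathcal C_i|\ge(1-\varepsilon)\ell$.

Add an index 0 with $I_0=(t_0,t_0+h]$ and $\pi_0=\delta_\alpha^2$. For the null mixture, $\mathcal C_0$ is one more set of the same size outside $\mathcal G$. For the alternative, $\mathcal C_0=\mathcal G$. Both mixtures have the same $Q$.

Define the remaining powers by $\pi_i=U_i-U_{i+1}$, where $U_s=1$ and
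$$\log\frac{U_i}{U_{i+1}}=\frac{(1-3\varepsilon)\ell}{h+ig},\qquad1\le i<s.$$
Put $U_0=U_1+\pi_0$. Comparing the sum with an integral gives, for large $n$,
$$M^{(1-4\varepsilon)\rho}\le U_1\le(1+sg/h)^\rho\le n^\rho .$$
Choose $\varepsilon<\gamma/3$ with $(1-4\varepsilon)\rho>\alpha$. Then $h\pi_0/U_1=o(\ell)$. The changes with $i\ge1$ are at least $g$ apart, and index 0 adds two more. Hence (A.2) holds.

Fix $t$, and remove the active indices of $T$ from $w_t$ in increasing order. The intervals are nested, so the remaining total is at least $U_i$ just before $i$ is removed. Therefore
$$1-\kappa_{tT}\ge\prod_{i\in T:\,t\in I_i}\frac{U_{i+1}}{U_i},\qquad K_T\le\sum_{i\in T}\frac{|I_i|}2\log\frac{U_i}{U_{i+1}} .$$
The terms of the last sum equal $(1-3\varepsilon)\ell$ for $i\ge1$, and the term for $i=0$ is $o(\ell)$. Thus (B.1) holds for all $T$. By Lemma B.5, both mixtures approach $Q$ in total variation. ∎

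### C.3 Proof of Theorem 3.3

If $\max_{t,\,|T|\le D}\kappa_{tT}=o(1)$, then
$$K_T\le(1+o(1))\sum_{i\in T}\frac{\pi_i}2\sum_{t\in I_i}\frac1{w_t}\qquad(|T|\le D).\tag{C.1}$$

(i) Choose $\alpha'\in(\alpha,\alpha+1)$ with $\alpha'/(1+\alpha')<\rho$. Use the construction of Section C.2, but now with
$$U_i=(z_s/z_i)^{\alpha'},\qquad z_i=(1+\alpha')h+ig,\qquad1\le i\le s .$$
Then $c_1M^{\alpha'}\le U_1\le n^{\alpha'}$. So (A.2) holds, and again $h\pi_0/U_1=o(\ell)$.

For $i\ge1$, we have $\pi_i\le\alpha'gU_i/z_i$. Hence $\pi_i/w_t\le g/h$ on $I_i$, and (C.1) applies because $D=o(h/\ell)$. Since $z_1\ge(1+\alpha')h$,
$$\sum_{t\in I_i}\frac1{w_t}\le2z_s^{-\alpha'}\Big(hz_1^{\alpha'}+g\sum_{i'=1}^iz_{i'}^{\alpha'}\Big)\le\frac{2z_s^{-\alpha'}z_{i+1}^{1+\alpha'}}{1+\alpha'} .$$
Also $z_{i+1}/z_i\to1$ uniformly. So the $i$th term of (C.1) is at most
$$(1+o(1))\,\frac{\alpha'}{(1+\alpha')\rho}\,\ell\le(1-4\varepsilon)\ell$$
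for small $\varepsilon$. The term with $i=0$ is $o(\ell)$. Lemma B.5 now applies to both mixtures.

(ii) Use the nonempty intervals
$$\big(2qg,\ (2q+2s-3)g\big]\cap[1,n],\qquad q\in\mathbb Z,$$
each with power $n^2$ and with a set of coordinates outside $\mathcal G$ as before. Their changes are $g$ apart, and each time is covered by $s-2$ or $s-1$ of them. Add the interval $(t_0,n]$ with power 1, and choose its set $\mathcal C_0$ as in Section C.2.

Then (A.2) holds, and $\kappa_{tT}\le D/(s-2)=o(1)$. The added interval contributes $o(1)$ to (C.1). Every other interval contributes at most
$$\frac{(2s-3)g}{2(s-2)}=(1+o(1))\frac\ell\rho .$$
Since $\rho>1$, condition (B.1) holds for small $\varepsilon$. ∎

### C.4 Proof of Corollary 3.4

If $h\asymp s^x$, then (A.3) holds and $\delta_\alpha^2=s^{\alpha(1-x)-x+o(1)}$. This tends to zero when $x>\alpha/(1+\alpha)$. Parts (i) and (iii) follow from Theorems 3.1(i) and 3.2, with $h=2\lfloor s^x/2\rfloor$.

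For (ii), take $h=2\lceil s^x\rceil$ and use Section C.2 without index 0. For small $\varepsilon$, we have $h/U_1\to0$. Fix $j\in\mathcal G$, and add $X_{tj}\mathbf 1\{t>\tau\}$ to the responses, with $\tau=t_0$ or $\tau=t_0+h$.

Starting from $Q$, the two resulting laws have Kullback–Leibler divergence $h/(2U_1)\to0$. Since $P$ approaches $Q$ in total variation, the two laws obtained from $P$ also approach each other. Their change points are $h$ apart, which proves the claim. ∎

## D Proofs of useful lemmas

### D.1 Proof of Lemmas B.1 and B.2

Given $b$, the residuals on an unused fold are independent $N(0,1+\|\Delta_t\|^2)$ variables. A chi-square bound gives failure probability at most $2\exp(-c_1\eta^2N^6)=2e^{-c_1N^2}$. This proves Lemma B.1.

For Lemma B.2, fix a pair. By Bernstein's inequality, each homogeneous block is atypical with probability at most $4e^{-c_1N^6}$, independently of the others. So at least $y$ blocks are atypical with probability at most $(4ne^{-c_1N^6})^y$. Taking $y=\lceil CH/N^6\rceil$ and a union bound over pairs gives (a).

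The sum in (b) is stochastically dominated by $\chi^2_{L|\mathcal B|}$. Use $\mathbb P(\chi^2_d>2d+3y)\le e^{-y}$ with $y=2H+2|\mathcal B|\log n$, and take a union bound over pairs and sets. ∎

### D.2 Proof of Lemma B.3

Earlier stages are independent of the blocks used at this stage. Condition on them, and enlarge $S$ by the nonzero coordinates of $c$. Let $\hat b$ be the minimizer.

**Step 1: few coordinates outside $S$ are selected.** Comparison with the constant path $c$ gives $\operatorname{pen}(\hat b)\le\hat F(c)\le CmN$. Hence
$$J(\hat b)\le J_*:=CmN^{-9},\qquad|\operatorname{supp}(\hat b)|\le CmN/\ell .$$
Summing the second bound over earlier stages shows inductively that $|S|\le2n$.

For a path $b$, let $q(b)=|\operatorname{supp}(b)\setminus S|$, and let $b^S$ be obtained by setting these coordinates to zero. For $y>0$, the function $r\mapsto(y+\|r\|^2)^{-(L-2)/2}$ on $\mathbb R^L$ has Laplacian
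$$-L(L-2)\,y\,(y+\|r\|^2)^{-L/2-1}\le0 .$$
So adding an isotropic Gaussian vector to $r$ cannot increase the mean of this function. The vectors $r_B(b)-r_B(b^S)$ are isotropic Gaussian, independent across blocks, and independent of the $r_B(b^S)$. It follows that
$$\mathbb E\exp\{\hat F(b^S)-\hat F(b)\}\le1 .$$

There are at most $p^qe^{CNJ_*}$ paths with $q(b)=q$ and $J(b)\le J_*$. By Markov's inequality, w.h.p. all paths with $J(b)\le J_*$ satisfy
$$\hat F(b^S)-\hat F(b)\le q(b)\ell+CNJ_* .$$
For $\hat b$, minimality makes the left side at least $(1+\varepsilon)q(\hat b)\ell$. Thus $q(\hat b)\ell\le CNJ_*$.

**Step 2: a population inequality.** The paths with $J\le J_*$ and $q\ell\le CNJ_*$ form a fixed family of log-cardinality $O(mN^{-8})$. By Lemma B.2 with $f=0$, their atypical blocks have total length $O(mN^{-4})$. Hence, uniformly over the family,
$$\hat F(b)=\frac L{2\bar L}\sum_t\log u_t(b)+o(m).$$
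Here and below, $t$ ranges over the blocks used at this stage.

Let $\mathcal D=\operatorname{supp}(\hat b)$, and define
$$P_j(t)=(\beta_{tj}-c_j)^2,\qquad v_t(T)=\log\Big(\omega^2+1+\sum_{j\notin\mathcal D\cup T}P_j(t)\Big),\qquad v_t=v_t(\emptyset).$$
Then $v_t\le\log u_t(\hat b)$ for every $t$.

Let $T\subset S$ with $|T|\le Cm/\ell$. Compare $\hat b$ with the path that equals the rounded $\beta$ on $\mathcal D\cup T$, sampled once per block, and equals $c$ elsewhere. This path has $O(mN/\ell)$ runs. It therefore lies in the family, and its $\lambda J$ is $o(m)$. Minimality gives, uniformly in $T$,
$$\sum_tv_t\le\sum_t\log u_t(\hat b)\le\sum_tv_t(T)+2\ell'|T|+o(m).\tag{D.1}$$

**Step 3: the extremal inequality.** For $m'<r\le m$, put $t^-=t_0+1-r$ and $t^+=t_0+r$, and define
$$\bar v_r=\frac{v_{t^-}+v_{t^+}}2,\qquad V_r=\frac1{r-m'}\sum_{m'<r'\le r}\bar v_{r'} .$$
Let $T^\pm$ be the set of coordinates for which $P_j$ exceeds $P_j(t^\pm)$ somewhere in $[t^-,t^+]$. A coordinate with no change in this interval belongs to neither set. A coordinate with one change belongs to at most one of them. Therefore
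$$|T^-|+|T^+|\le k+2\rho r/\ell .$$

We have $v_t(T^\pm)\le v_{t^\pm}$ on $[t^-,t^+]$, and $v_t(T^\pm)\le v_t$ everywhere. Apply (D.1) to $T^-$ and to $T^+$, and average the two inequalities:
$$2(r-m')(V_r-\bar v_r)\le\ell'(|T^-|+|T^+|)+o(m)\le2\rho'r+o(m).$$
Writing $x=r-m'$, we obtain for large $n$ and $x\ge2$
$$V_{r-1}-V_r=\frac{V_r-\bar v_r}{x-1}\le\frac{\rho'}{x-1}+\frac{(\rho'+1)m'}{x(x-1)} .$$
Summing over $2m'<r\le m$ yields
$$V_{2m'}\le V_m+\rho'\log\Lambda+C_0 .$$

**Step 4: conclusion.** At stage 0, let $T$ consist of all coordinates that are nonzero somewhere within distance $m$ of $t_0$. At later stages, let it consist of those that change within distance $2m$. In both cases $|T|\le C_0m/\ell$, and validity gives $v_t(T)\le\log(3\omega^2)$. So (D.1) implies $V_m\le\log\omega^2+C_0$.

With $T=\emptyset$, (D.1) shows that the nonnegative numbers $\log u_t(\hat b)-v_t$ have sum $o(m)$. Thus the average of $\log(u_t(\hat b)/\omega^2)$ over $O_{i+1}$ is at most $\rho'\log\Lambda+C_0$. These terms are nonnegative, and homogeneous blocks cover a fraction $1-o(1)$ of $O_{i+1}$. Jensen's inequality on those blocks proves the lemma. ∎

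### D.3 Proof of Lemma B.4

**Step 1: no coordinate outside $S$ is selected.** Consider the run in which every maximization is restricted to paths that vanish outside $S$. This run is independent of the other columns.

Conditionally on it, for $j\notin S$ and a given round, the $\zeta_{Bj}$ are independent centered Gaussian variables with variances at most $\hat u_B/L$. For a fixed segmentation into $J$ runs, the unpenalized gain from coordinate $j$ is stochastically dominated by $\chi_J^2/2$. Let $\theta=(1+\varepsilon/2)/(1+\varepsilon)$. The probability that some segmentation covers its penalty is at most
$$\sum_{J\ge1}n^J(1-\theta)^{-J/2}e^{-\theta\{(1+\varepsilon)\ell+\lambda J\}}\le p^{-1-\varepsilon/2}.$$
By a union bound, the restricted and actual runs coincide w.h.p. We analyze the restricted run.

**Step 2: descent.** We show by induction over stages that all iterates have $J(b)\le CmN^{-9}$.

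The input of stage $i-1$ depends only on observations beyond distance $2m_i$ from $t_0$. It is therefore independent of the blocks used at stage $i$. Given that input, the induction hypothesis confines the input of stage $i$ to a fixed set of log-cardinality $O(mN^{-8})$. At stage 0 the input is deterministic.

For each integer $J$, apply Lemma B.2 to the pairs $(b,f)$ with $f=x-b$ and $J(b)+J(x)=J$, over all these inputs. We may take $H=C(NJ+mN^{-8})$. We claim that w.h.p., in every round and for every $x$,
$$\Big|\langle\zeta,f\rangle_*-\sum_{B\text{ hom.}}\frac{L\Delta_B^\top f_B}{u_B}\Big|\le C\big(mN^{-4}+N^5J\big)^{1/2}\|f\|_* .\tag{D.2}$$

On a typical block, Lemma B.1 shows that the projection shrinks $r_B$ by a factor $1-O(\eta)$. Hence $\zeta_B^\top f_B=\Delta_B^\top f_B+O(\eta\sqrt{u_B}\|f_B\|)$. These blocks contribute $O(\eta\sqrt m\|f\|_*)$ to the left side of (D.2). On the remaining blocks, use
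$$\frac{L|\zeta_B^\top f_B|}{\hat u_B}\le\sqrt{\frac L{\hat u_B}}\,\|\mathbf X_Bf_B\|,\qquad\frac{L|\Delta_B^\top f_B|}{u_B}\le\frac{L\|f_B\|}{\sqrt{u_B}},$$
the second only for homogeneous blocks. The Cauchy–Schwarz inequality and both parts of Lemma B.2 now give (D.2).

Define
$$\mathcal F(b)=\frac L2\sum_{B\text{ hom.}}\log u_B(b)+\operatorname{pen}(b)\ge0 .$$
Initially $\mathcal F(c)\le CmN$. Suppose $\mathcal F(b)\le\mathcal F(c)$, and let $x$ maximize the gain. The sum in (D.2) is at most $C\sqrt m\|f\|_*$, and $\operatorname{Gain}(x)\ge0$. Since $N^5=o(\lambda)$, these facts and (D.2) imply
$$\lambda J(x)+\|f\|_*^2\le C(\operatorname{pen}(b)+m)\le CmN .$$
The right side of (D.2) is then $o(m)$. Concavity of the logarithm and Lemma B.1 give
$$\mathcal F(x)-\mathcal F(b)\le-\operatorname{Gain}(x)+o(m).$$
Each accepted step lowers $\mathcal F$ by at least $m''/2$. So there are $O(N)$ rounds, and $\operatorname{pen}(b)\le CmN$ throughout. The last constant comes only from $\mathcal F(c)$, so it does not grow from stage to stage. This completes the induction.

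**Step 3: stationarity.** Let $b$ be the returned path, let $\mathcal D=\operatorname{supp}(b)\cup\mathcal D_0$, and let $T\subset S$ with $|T|\le Cm/\ell$. In each block choose a time $t_B$ minimizing $u_t(b)$. Let $x_B$ equal the rounded $\beta_{t_B}$ on $\mathcal D\cup T$, and equal $c$ elsewhere.

Then $J(x)=O(mN/\ell)$, so
$$\operatorname{pen}(x)-\operatorname{pen}(b)\le(1+\varepsilon)\ell|T|+o(m).$$
By Lemma B.1 and the choice of $t_B$, each block contributes at most $CL$ to $\|x-b\|_*^2$. The inhomogeneous blocks thus contribute $o(m)$. By (D.2) and the stopping rule,
$$m''\ge\operatorname{Gain}(x)\ge\frac12\sum_{B\text{ hom.}}\frac{L\|(\Delta_B)_{\mathcal D\cup T}\|^2}{u_B}-(1+\varepsilon)\ell|T|-o(m).$$

Let observation $t$ occupy the real interval $(t-1,t]$. Let $\mu$ be the measure with density $1/u_t$ on the homogeneous blocks in use, and zero elsewhere. The last display gives
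$$\int\|(\Delta_t)_{\mathcal D\cup T}\|^2\,d\mu\le2\ell'|T|+5m''.\tag{D.3}$$

**Step 4: the two ends.** At stage 0, pick any $t^\pm\in B^\pm$, and let $S_0$ be the set of nonzero coordinates of $\beta_{t^-}$ and $\beta_{t^+}$. Then $|S_0|\ell\le2m''$. At later stages, take $t^\pm$ from validity and put $S_0=\emptyset$. Let $\mathcal D'=\mathcal D\cup S_0$. We claim that
$$\|(\beta_{t^-}-c)_{\mathcal D'^c}\|\le\omega,\qquad\|(\beta_{t^+}-c)_{\mathcal D'^c}\|\le3\omega .$$

At stage 0 both sides on the left vanish. At later stages, the first bound is validity. For the second, $c^+-c^-$ is within $2\omega$ of $\beta_{t^+}-\beta_{t^-}$, which has at most $k+4\rho m/\ell$ nonzero entries. The choice of $\mathcal D_0$ gives $\|(c^+-c^-)_{\mathcal D_0^c}\|\le2\omega$, and the triangle inequality proves the claim.

For $j\notin\mathcal D'$, let $P_j(t)=(\beta_{tj}-c_j)^2$ between the first and last changes of $j$ in $[t^-,t^+)$, and let $P_j(t)=0$ otherwise. The claim implies
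$$u_t\le12\omega^2+\|(\Delta_t)_{\mathcal D'}\|^2+\sum_{j\notin\mathcal D'}P_j(t).\tag{D.4}$$
Put $E_j=\int P_j\,d\mu$. Applying (D.3) with $T=S_0\cup\{j:E_j>2\ell'\}$ gives
$$\int\|(\Delta_t)_{\mathcal D'}\|^2\,d\mu+\sum_j(E_j-2\ell')_+\le C_0m''.\tag{D.5}$$

**Step 5: the extremal inequality.** Let $O$ be either of $O_{i+1}^\pm$, and put $W=W(O)=\mu(O)>0$. Let $y(t)$ be the signed $\mu$-distance from the left end of $O$ to $t$. Define
$$\phi(y)=(|y|+W)^{-a},\qquad\Phi=\int_{t^-}^{t^+}\phi(y(t))\,dt .$$
For all $y_1<y_2$,
$$\frac1{y_2-y_1}\int_{y_1}^{y_2}\phi\le\frac{\phi(y_1)+\phi(y_2)}{2(1-a)}.\tag{D.6}$$
If $y_1$ and $y_2$ lie on the same side of zero, this follows from convexity. Otherwise, use $\phi(\vartheta y)\le\vartheta^{-a}\phi(y)$ for $0<\vartheta\le1$ to bound the left side by
$$\frac{|y_1|\phi(y_1)+y_2\phi(y_2)}{(1-a)(|y_1|+y_2)} .$$
The larger weight multiplies the smaller value of $\phi$, which proves (D.6).

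Each $P_j$ is constant between consecutive changes of $j$. Apply (D.6) on these pieces, and use $\phi\le\phi(0)$ for the part of $E_j$ above $2\ell'$. This gives
$$\int\phi(y(t))P_j\,d\mu\le(E_j-2\ell')_+\,\phi(0)+\frac{\ell'}{1-a}\sum_{\text{changes }(\tau,j)}\phi(y(\tau)),$$
where the sum is over the changes of $j$ in $[t^-,t^+)$.

The upper level sets of $t\mapsto\phi(y(t))$ are intervals. Integrating (A.2) over the levels gives
$$\sum_{\text{all changes in }[t^-,t^+)}\phi(y(\tau))\le k\phi(0)+\rho\Phi/\ell .$$

Outside a subset of $[t^-,t^+]$ of length $4m''+o(m)$, we have $dt=u_t\,d\mu$. Combining the last two displays with (D.4) and (D.5),
$$\Phi\le C_0m''W^{-a}+12\omega^2\int\phi(y(t))\,d\mu+\frac{\rho'}{1-a}\,\Phi .$$
The total mass of $\mu$ is at most $4m/\omega^2$, so the middle term is at most $C_0m(m/\omega^2)^{-a}$. Moreover, $\rho'<1-a$ and $\Phi\ge m'(2W)^{-a}$.

Since $m''=m'/\Lambda$, the first term is absorbed when $\Lambda$ is large. We obtain $m'W^{-a}\le C_0m(m/\omega^2)^{-a}$. Equivalently,
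$$W\ge c_0\Lambda^{-1/a}m/\omega^2=c_0\,m'\omega^{-2}\Lambda^{1-1/a}.\qquad∎$$

### D.4 Proof of Lemma B.5

Fix $\mathbf j=(j_i)$. Given $\mathbf j$, let $R_T$ be the likelihood ratio, with respect to $Q$, of the responses and the columns $(j_i)_{i\in T}$. Under the planted law,
$$\log R_T-K_T=\tfrac12\sum_t(Z_t^2-Z_t'^2).$$
Here the pairs $(Z_t,Z_t')$ are independent, with standard Gaussian components of correlation $\sqrt{1-\kappa_{tT}}$. For $0\le\theta\le1$,
$$\mathbb Ee^{\theta(\log R_T-K_T)}=\prod_t(1-\theta^2\kappa_{tT})^{-1/2}\le e^{\theta^2K_T}.$$
By (B.1), $K_T\le\ell|T|$. Taking $\theta=\varepsilon/2$ gives
$$\mathbb P\big(\log R_T>K_T+\varepsilon\ell|T|\big)\le p^{-\varepsilon^2|T|/4}.$$

Let $\mathcal E_{\mathbf j}$ be the event that no such deviation occurs for $1\le|T|\le D$. Its probability $p_0$ does not depend on $\mathbf j$, and
$$1-p_0\le(1+p^{-\varepsilon^2/4})^n-1\to0 .$$
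Let $\tilde P$ be the mixture conditioned on this event. Then $d\tilde P/dP\le1/p_0$, so $\chi^2(\tilde P,P)\to0$. The density $d\tilde P/dQ$ is the average over $\mathbf j$ of $G_{\mathbf j}=R_{\rm all}\mathbf 1_{\mathcal E_{\mathbf j}}/p_0$, where $R_{\rm all}$ uses all indices.

Under $Q$, the columns are independent given $Y$. Take the Hoeffding decomposition $G_{\mathbf j}=\sum_TG_{\mathbf j,T}$ conditionally on $Y$. For $1\le|T|\le D$, consider the conditional expectation of $G_{\mathbf j}$ given $Y$ and the columns indexed by $T$. It has mean one and is bounded by $e^{K_T+\varepsilon\ell|T|}/p_0$. Hence
$$\mathbb E_QG_{\mathbf j,T}^2\le e^{K_T+\varepsilon\ell|T|}/p_0 .$$

The function $G_{\mathbf j,T}$ depends on $\mathbf j$ only through $(j_i)_{i\in T}$, and different choices of these columns give orthogonal functions. Averaging over $\mathbf j$ therefore divides its squared norm by $\prod_{i\in T}|\mathcal C_i|$. By (B.1), the components of $d\tilde P/dQ$ of degrees $1,\dots,D$ have total squared norm at most
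$$\big\{(1+p^{-\varepsilon})^n-1\big\}/p_0\to0 .$$

The responses have the same marginal law under $P$ and $Q$. So the component of degree zero has mean one and is at most $1/p_0$, and its variance tends to zero.

By the Cauchy–Schwarz inequality, every $f$ of degree at most $D$ satisfies
$$|\mathbb E_{\tilde P}f-\mathbb E_Qf|\le o(1)\operatorname{sd}_Qf,\qquad|\mathbb E_{\tilde P}f-\mathbb E_Pf|\le o(1)\operatorname{sd}_Pf .$$
This proves the first claim. If (B.1) holds for all $T$, the same calculation gives $\chi^2(\tilde P,Q)\to0$, which proves the second. ∎
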